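# Improving on the sample covariance matrix for all steering vectors in complex elliptically contoured distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An estimator of a $p\times p$ scale matrix, based on $n\ge p$ observations, is judged here by the signal-to-interference-plus-noise ratio (SINR) of the adaptive filter built from it. For $p\ge3$ it is shown that one shrinkage of the eigenvalues, with a sufficiently small constant depending only on $n$ and $p$, makes the SINR stochastically larger for every scale matrix and every steering vector. This holds for the sample covariance matrix under the matrix-variate complex elliptical model, for every affine equivariant estimator under compound Gaussian sampling, and for Tyler's estimator ($n>p$) under every elliptical law without an atom at zero. For the sample covariance matrix in the matrix-variate model, the range of constants that improve the mean SINR is determined up to an explicit factor. Under normality no improvement exists for $p=2$, and neither the Dey–Srinivasan estimator nor constant diagonal loading is a uniform improvement.

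**Key words:** adaptive beamforming, shrinkage estimator, complex Wishart distribution, Reed–Mallett–Brennan law, stochastic order, Tyler's estimator.

**MSC:** primary 62H12; secondary 62C15.

## 1 Introduction

Let $Z$ be an $n\times p$ complex data matrix, $n\ge p$, with an unknown positive definite scale matrix $\Sigma$. The leading example is the residual matrix of the complex MANOVA model with elliptically contoured errors, whose density has the form

$$\mathrm{Det}(\Sigma)^{-n}f(\mathrm{Tr}(\Sigma^{-1}z^*z)),\qquad z\in\mathbb C^{n\times p}.\tag{1}$$

In array processing an estimator $\hat\Sigma$ is computed once, and the filter $\hat\Sigma^{-1}s$ is then formed for many steering vectors $s\in\mathbb C^p\setminus\{0\}$. The SINR of this filter, divided by the optimal SINR, is

$$\rho(\hat\Sigma)=\frac{(s^*\hat\Sigma^{-1}s)^2}{(s^*\Sigma^{-1}s)\,(s^*\hat\Sigma^{-1}\Sigma\hat\Sigma^{-1}s)}.\tag{2}$$

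Reed et al. (1974) proved for normal data that $\rho(Z^*Z)$ follows the $\mathrm{Beta}(n-p+2,p-1)$ law, whatever $\Sigma$ and $s$ are. The law is the same for every $f$ in (1) (Richmond, 1996), and it is the standard benchmark for adaptive filters; see Besson (2021).

Abraham and Dey (1994) proposed to reduce the SINR loss by modifying the sample eigenvalues along the lines of Dey and Srinivasan (1985). Motivated by this proposal, Konno (2007) proved that the Dey–Srinivasan estimator dominates the sample covariance matrix under the Stein loss for every $f$. That result does not concern (2), and it leaves the original question open. Can one estimator, chosen without knowledge of $s$, beat the beta law for all $\Sigma$ and all $s$?

For a fixed $s$ the problem is a regression with random design. Improvements in mean that depend on $s$ go back to Stein (1960) and Baranchik (1973); see Frahm and Memmel (2010) for portfolios and Besson (2024) for filters. Domination in stochastic order was studied for location parameters by Hwang (1985). Among rules that do not depend on $s$, diagonal loading (Carlson, 1988) is the most widely used, and Robinson et al. (2021) obtained asymptotically optimal eigenvalue shrinkage. Cheng et al. (2026) study the limits of beamforming with finite training. These works do not give a finite-sample improvement that is simultaneous in $\Sigma$ and $s$.

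We answer the question affirmatively for $p\ge3$. Our estimators add to $S^{-1}$ a multiple $c$ of an average of reduced-rank inverses of a scatter statistic $S$. Such averages are not new: they underlie the estimator of Takemura (1984) and were studied by Marzetta et al. (2011). The results are as follows.

1. There is $c_0(n,p)>0$ such that, for rank-one averages and $0<c\le c_0$, the SINR increases in stochastic order for all $\Sigma$ and $s$. The same constant serves for every affine equivariant $S$ under (1) and under compound Gaussian sampling (Theorem 2.1). We do not compute $c_0$.
2. The mean SINR increases in every nondegenerate unitarily invariant model, for small $c$ depending on the model (Theorem 2.2).
3. For $S=Z^*Z$ under (1), an explicit and nearly maximal range of $c$ improves the mean (Theorem 2.3). When $n=p$ and the interference has bounded rank in white noise, the mean SINR can be raised from $2/(p+1)$ to at least $1/12-o(1)$, and it is not lowered at any other $\Sigma$.
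4. Under normality no improvement exists for $p=2$, and the Dey–Srinivasan estimator is worse than $Z^*Z$ at some $(\Sigma,s)$ in every dimension $p\ge2$ (Theorem 2.4).

Section 2 states the lemmas and derives the theorems from them. The deferred proofs of the lemmas are in Section 3.

## 2 Main Result

We write $\propto$ for equality up to a positive scalar, which may be random. A *scatter statistic* is a measurable positive definite matrix $S(Z)$, defined on a set of full Lebesgue measure invariant under $Z\mapsto ZJ$, such that $S(ZJ)\propto J^*S(Z)J$ for all nonsingular $J$. Our main model is

$$Z\propto\Theta G\Sigma^{1/2},\tag{3}$$

in which $G$ is an $n\times p$ standard complex normal matrix and $\Theta$ is a nonsingular $n\times n$ random matrix independent of $G$. The case $\Theta=I_n$ contains (1). Diagonal $\Theta$ gives compound Gaussian rows, such as independent $t$ or $K$ distributed observations.

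Identify a $k$-dimensional subspace $V$ of $\mathbb C^p$ with a $p\times k$ basis matrix, and put $M_V(S)=V(V^*SV)^{-1}V^*$. Let $\nu$ be a probability measure on these subspaces such that no $s\ne0$ is orthogonal to $\nu$-almost every $V$. For $c>0$ define

$$\hat\Sigma_c^{-1}=S^{-1}+cM(S),\qquad M(S)=\int M_V(S)\,\nu(dV).\tag{4}$$

**Remark 2.1** Let $\nu$ be uniform and $S=ULU^*$ with $L=\mathrm{Diag}(\ell_1,\dots,\ell_p)$, $\ell_1\ge\dots\ge\ell_p$. Then

$$\hat\Sigma_c=U\,\mathrm{Diag}\Big(\frac{\ell_i}{1+c\pi_i}\Big)U^*,\qquad \pi_i=\ell_i\frac{\partial}{\partial\ell_i}\int\log\mathrm{Det}(V^*LV)\,\nu(dV).$$

Marzetta et al. (2011) give the integral in closed form. By the Cauchy–Binet formula it is a symmetric convex function of the $\log\ell_i$, so that $1\ge\pi_1\ge\dots\ge\pi_p\ge0$ and $\sum\pi_i=k$. Thus the larger eigenvalues are shrunk more. Another permitted choice, with $k=1$, is $M(S)=p^{-1}\mathrm{Diag}(1/s_{11},\dots,1/s_{pp})$.

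To reach a canonical form, replace $S,s,V$ by $\Sigma^{-1/2}S\Sigma^{-1/2},\ \Sigma^{-1/2}s,\ \Sigma^{1/2}V$, and then rotate and rescale. This changes $\nu$ but not $\rho$. Hence we may assume that $\Sigma=I_p$ and that $s$ is the first coordinate vector.

Put $r=p-1$ and $|x|_A^2=x^*Ax$. Define $v>0$, $\xi\in\mathbb C^r$ and a positive definite $r\times r$ matrix $A$ by

$$x^*Sx=v\,\big(|x_1|^2+|x'-x_1\xi|_A^2\big),\qquad x=(x_1,x').\tag{5}$$

Then $w_0=vS^{-1}s=(1,\xi)$ and $\rho_0=\rho(S)=1/q$ with $q=1+|\xi|^2$. Put $u_V=v\,s^*M_Vs$ and $w_V=M_Vs/(s^*M_Vs)$. Subspaces orthogonal to $s$ have $M_Vs=0$ and contribute nothing below. We have

$$w=v\hat\Sigma_c^{-1}s=w_0+c\int u_Vw_V\,d\nu,\qquad s^*w=1+c\bar u,\qquad \bar u=\int u_V\,d\nu .\tag{6}$$

When $k=1$ we write $w_V=(1,-\beta)$ and regard $\nu$ as a nonzero measure on $\beta\in\mathbb C^r$ of mass at most one. Then $u_V=u_\beta=(1+|\xi+\beta|_A^2)^{-1}$, and

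$$\rho(\hat\Sigma_c)=\frac1{1+|\eta|^2},\qquad \eta=\xi+\frac{c\,\zeta}{1+c\bar u},\qquad \zeta=-\int u_\beta(\xi+\beta)\,d\nu.\tag{7}$$

The letter $C$, and the constants implicit in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $n$ and $p$.

### 2.1 A flux inequality

For $R>0$ let $\mathcal R=\{R/2\le|\xi|\le R\}$, and write $\xi=(\xi',\xi_r)$ with $\xi_r\in\mathbb C$.

**Lemma 2.1** *Under (3), for any scatter statistic, the law of $(A,\xi)$ is a mixture of laws of the following kind. Take $A=\mathrm{Diag}(a_1,\dots,a_r)$ fixed with $a_1\ge\dots\ge a_r$, take $\xi$ with a smooth positive density $g$, and rotate both by an independent Haar unitary matrix. Moreover:*

*(a) as a function of $A^{1/2}\xi$, $\log g$ has first and second derivatives bounded by $C$;*

*(b) with $g_R(\xi')=g(\xi',R)$, we have $g(\xi)\asymp g_R(\xi')$ on $\mathcal R$, and $g_R(\xi'/4)\asymp g_R(\xi')$.*

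Fix such $A$ and $g$. With $d\sigma$ denoting surface measure, define

$$\mathcal F_\beta=\frac1R\int_{|\xi|=R}u_\beta\,\mathrm{Re}\{\xi^*(\xi+\beta)\}\,g\,d\sigma,\qquad \mathcal M_\beta=\int_{\mathcal R}u_\beta\,g\,d\xi .$$

**Lemma 2.2** *If $\xi$ has density $g$ and $0<c\le1/C$, then for all $R>0$*

$$\Big|\,\mathbb P(|\eta|\le R)-\mathbb P(|\xi|\le R)-c\int\mathcal F_\beta\,d\nu\,\Big|\le Cc^2\int\mathcal M_\beta\,d\nu .$$

**Lemma 2.3** *Let $p\ge3$, and let $\mathbb E_\beta$ denote the average over a sphere $|\beta|=b\ge0$. Then $\mathbb E_\beta\mathcal M_\beta\le C\,\mathbb E_\beta\mathcal F_\beta$ for all $b$ and $R$.*

The proofs of these three lemmas are given in Section 3.

### 2.2 Inequalities for the mean

For any $k$ put

$$\mathcal G_V=\mathbb E\big[\rho_0^2u_V(q-\mathrm{Re}\,w_0^*w_V)\big],\qquad \mathcal L_V=\mathbb E\big[\rho_0^2u_V^2|w_V|^2\big],\qquad \tau_V=s^*M_V(I_p)s .$$

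**Lemma 2.4** *If $c\mathcal L_V\le2\mathcal G_V<\infty$ for all $V$, then*

$$\mathbb E\rho(\hat\Sigma_c)\ge\frac{(1+\gamma)^2}{1+2\gamma}\,\mathbb E\rho_0,\qquad \gamma=\frac{c\,\mathbb E[\rho_0\bar u]}{\mathbb E\rho_0}>0 .$$

**Proof.** Since $\rho(\hat\Sigma_c)=(s^*w)^2/|w|^2$, the Cauchy–Schwarz inequality gives

$$(1+\gamma)^2(\mathbb E\rho_0)^2=(\mathbb E[\rho_0s^*w])^2\le\mathbb E\rho(\hat\Sigma_c)\;\mathbb E[\rho_0^2|w|^2].$$

By Jensen's inequality in (6), the last factor is at most $(1+2\gamma)\mathbb E\rho_0-c\int(2\mathcal G_V-c\mathcal L_V)\,d\nu$. □

**Lemma 2.5** *Let $p\ge3$ and $k=1$. Suppose that $S$ has a unitarily invariant law and is not almost surely a multiple of $I_p$. Then $\mathcal L_V\le p^2\tau_V$ and $\mathcal G_V\ge\epsilon\tau_V$, where $\epsilon>0$ depends only on that law.*

For $1\le k\le p-2$ define

$$c_k^*=\frac{2(p-k-1)(n-k+2)}{(n-p+2)(n-p+3)}.\tag{8}$$

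**Lemma 2.6** *Let $S\sim\mathcal{CW}_p(n,I_p)$ and $1\le k\le p-2$.*

*(a) We have $\dfrac{n-k}{n-k+4}\,c_k^*\,\mathcal L_V\le2\mathcal G_V$ and $\dfrac{\mathbb E[\rho_0u_V]}{\mathbb E\rho_0}\ge\dfrac{n-p+1}{n-k+2}\,\tau_V$.*

*(b) If $c>c_k^*$ and $\tau_V>0$ is small enough, the estimator $(S^{-1}+cM_V)^{-1}$ has mean SINR below $\mathbb E\rho_0$.*

**Lemma 2.7** *Let $p=2$, $n\ge2$ and $S\sim\mathcal{CW}_2(n,\Sigma)$, and fix $s$. If a filter based on $S$ has mean SINR at least $\mathbb E\rho(S)$ for every $\Sigma$, then it is almost surely a multiple of $S^{-1}s$.*

The proofs of Lemmas 2.5–2.7 are given in Section 3.

### 2.3 Alternative estimators

**Theorem 2.1** *Let $n\ge p\ge3$. There is $c_0=c_0(n,p)>0$ with the following property. For every model (3), every scatter statistic $S$, and every estimator (4) with $k=1$ and $0<c\le c_0$,*

$$\mathbb P\{\rho(\hat\Sigma_c)\ge t\}>\mathbb P\{\rho(S)\ge t\}\qquad\text{for all }\Sigma,\ s\ne0\text{ and }0<t<1 .$$

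**Proof.** Put $t=1/(1+R^2)$ and consider one component of the mixture in Lemma 2.1. By (7), rotating $(A,\xi)$ has the same effect on $|\eta|$ as rotating all the vectors $\beta$ in the opposite direction. Apply Lemma 2.2 to each rotation of $\nu$ and average. The difference of the two probabilities is then at least

$$c\int\big(\mathbb E_\beta\mathcal F_\beta-Cc\,\mathbb E_\beta\mathcal M_\beta\big)\,d\nu,$$

where the inner averages are over the sphere through the point of integration. Since $\mathcal M_\beta>0$, Lemma 2.3 makes this positive for $c\le c_0(n,p)$. Integration over the mixture completes the proof. □

**Remark 2.2** Under (1) the theorem says that the beta law is beaten at every quantile. Consequently the outage probability at every level decreases, and every integrable increasing function of the SINR has a mean at least as large as before.

For $n>p$ the estimator of Tyler (1987) is a scatter statistic that depends only on the directions of the rows; see Ollila et al. (2012) for the complex case. For independent elliptical rows without an atom at zero, these directions have the same law as in the normal model. Hence the theorem applies to Tyler's estimator under all such laws.

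**Theorem 2.2** *Let $p\ge3$ and $S\propto\Sigma^{1/2}W\Sigma^{1/2}$, where $W$ is positive definite, has a fixed unitarily invariant law, and is not almost surely a multiple of $I_p$. There is $c_1>0$, depending only on that law, such that for $k=1$ and $0<c\le c_1$ we have $\mathbb E\rho(\hat\Sigma_c)>\mathbb E\rho(S)$ for all $\Sigma$ and $s$.*

**Proof.** Take $c_1=2\epsilon/p^2$ and combine Lemmas 2.4 and 2.5. □

No moment condition is needed here. The theorem therefore covers the sample covariance matrix of independent observations from any complex elliptical density.

**Theorem 2.3** *Let $S=Z^*Z$ under (1), let $n\ge p\ge3$ and $1\le k\le p-2$, and let $c_k^*$ be given by (8).*

*(i) If $0<c\le\frac{n-k}{n-k+4}\,c_k^*$, then for all $\Sigma$, $s$ and $f$,*

$$\mathbb E\rho(\hat\Sigma_c)\ge\frac{n-p+2}{n+1}\Big(1+\frac{\gamma_0^2}{1+2\gamma_0}\Big),\qquad \gamma_0=\frac{c\,(n-p+1)}{n-k+2}\,\frac{s^*M(\Sigma)s}{s^*\Sigma^{-1}s}>0 .$$

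*(ii) If $\nu$ is uniform and $c>c_k^*$, then $\mathbb E\rho(\hat\Sigma_c)<(n-p+2)/(n+1)$ for some $\Sigma$ and $s$.*

**Proof.** The SINR is unchanged when $Z$ is multiplied by a scalar, so we may assume normality. Part (i) follows from Lemmas 2.4 and 2.6(a), because $\int\tau_V\,d\nu=s^*M(\Sigma)s/s^*\Sigma^{-1}s$ in the original coordinates.

For (ii), take $\Sigma=\mathrm{Diag}(\lambda I_k,I_{p-k})$ and $s=\Sigma^{1/2}s_0$, and let $\lambda\to\infty$. For almost every $V$, the subspace $\Sigma^{1/2}V$ tends to the span of the first $k$ coordinate vectors. By bounded convergence the mean SINR tends to that of the estimator based on this single subspace. Choose $s_0$ as in Lemma 2.6(b). □

**Remark 2.3** Let $\nu$ be uniform, and let $\Sigma$ be $\sigma^2I_p$ plus a positive semidefinite matrix of rank $j<k$. By Remark 2.1, $s^*M(\Sigma)s/s^*\Sigma^{-1}s\ge(k-j)/(p-j)$ for every $s$. Take $n=p=2k$ and the largest $c$ allowed in (i). Then

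$$\mathbb E\rho(\hat\Sigma_c)\ge\frac1{p+1}\cdot\frac{k(k-1)}{3(k+4)}\cdot\frac{k-j}{2k-j},$$

which tends to $1/12$ for fixed $j$. The sample covariance matrix attains only $2/(p+1)$.

### 2.4 Estimators that do not improve

**Theorem 2.4** *Let $S\sim\mathcal{CW}_p(n,\Sigma)$, $n\ge p\ge2$. Suppose that $\mathbb E\rho(\hat\Sigma)\ge\mathbb E\rho(S)$ for all $\Sigma$ and $s$.*

*(i) If $p=2$, then $\rho(\hat\Sigma)=\rho(S)$ almost surely for each $\Sigma$ and $s$.*

*(ii) Let $p\ge3$ and $\hat\Sigma=U\,\mathrm{Diag}(\varphi_i(L))\,U^*$. Assume that, whenever $\ell_{p-2}\to\infty$ and $(\ell_{p-1},\ell_p)\to(x_1,x_2)$ with $x_1>x_2>0$, we have $\varphi_p/\varphi_i\to0$ for $i\le p-2$ and $\varphi_p/\varphi_{p-1}\to\psi(x_1,x_2)<\infty$. Then $\psi(x_1,x_2)=x_2/x_1$ almost everywhere.*

**Proof.** Part (i) is Lemma 2.7. For (ii), take $\Sigma=\mathrm{Diag}(\lambda I_{p-2},\Sigma_2)$ and $s=(0,s_2)$. Write $S=D_\lambda S^0D_\lambda$ with $D_\lambda=\mathrm{Diag}(\sqrt\lambda I_{p-2},I_2)$. Put

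$$B=-(S^0_{11})^{-1}S^0_{12},\qquad S'=S^0_{22}+S^0_{21}B .$$

Then $S'\sim\mathcal{CW}_2(n-p+2,\Sigma_2)$ is independent of $B$. Let $x_1>x_2$ be the eigenvalues of $S'$ and $e_1,e_2$ its eigenvectors.

The block inversion formula shows that, as $\lambda\to\infty$, we have $\ell_{p-2}\to\infty$ and $(\ell_{p-1},\ell_p)\to(x_1,x_2)$. It also shows that $D_\lambda$ times the last two eigenvectors of $S$, with suitable phases, tends to $(Be_i,e_i)$, $i=1,2$. The inner products of $s$ with the other eigenvectors are therefore of order $\lambda^{-1/2}$. It follows that

$$\varphi_pD_\lambda\hat\Sigma^{-1}s\to(Bw',w'),\qquad w'=(\psi e_1e_1^*+e_2e_2^*)s_2 .$$

Hence $\rho(\hat\Sigma)$ tends to the two-dimensional SINR of $w'$ divided by $1+|Bw'|^2/w'^*\Sigma_2w'$. Given $S'$, the law of this divisor depends on neither $w'$ nor $\Sigma_2$. The same factorization holds for $\rho(S)$. So $w'$ is at least as good in mean as $S'^{-1}s_2$ for all $\Sigma_2$, and Lemma 2.7 gives $\psi=x_2/x_1$. □

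**Remark 2.4** The Dey–Srinivasan estimator has $\varphi_i=\ell_i/(n+p+1-2i)$, so that $\psi=\frac{n-p+3}{n-p+1}\,x_2/x_1$. Although it dominates $S/n$ under the Stein loss, it therefore has a smaller mean SINR at some $(\Sigma,s)$. The same is true of $S+\lambda I_p$ when $\lambda$ is a positive constant, or a positive multiple of $\ell_p$ or of $1/\mathrm{Tr}(S^{-1})$.

## 3 Proofs of Lemmas

Three methods are used. Lemmas 2.1–2.3 replace an unbiased estimate of risk by a calculation of the probability that crosses each sphere $|\xi|=R$. Lemma 2.6 rests on integration by parts with complex derivatives. Lemma 2.7 follows the recurrence approach to admissibility of Brown and Fox (1974) and Eaton (1992).

The next lemma is where the complex structure enters Theorems 2.1 and 2.2.

**Lemma 3.1** *Let $\kappa,\alpha>0$ and $x,y\in\mathbb C$. The average over the argument of $y$ satisfies*

$$\Big\langle\frac{\mathrm{Re}\,\bar x(x+y)}{\kappa+\alpha|x+y|^2}\Big\rangle\ge\frac{\kappa\,|x|^2}{(\kappa+\alpha|x|^2+\alpha|y|^2)(\kappa+\alpha|y|^2)} .$$

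**Proof.** We may take $\alpha=1$. Put $K=\kappa+|x|^2+|y|^2$, and let $\lambda_-\le\lambda_+$ be the roots of $\lambda^2-K\lambda+|xy|^2$. Since $\langle(K+2|xy|\cos\theta)^{-1}\rangle=1/(\lambda_+-\lambda_-)$, the left side equals $(|x|^2-\lambda_-)/(\lambda_+-\lambda_-)$.

The quadratic is nonpositive at $\kappa+|y|^2$. Hence $\lambda_+\ge\kappa+|y|^2$ and $\lambda_-\le|xy|^2/(\kappa+|y|^2)$. Finally, $\lambda_+-\lambda_-\le K$. □

### 3.1 Proof of Lemma 2.1

Condition on $\Theta$ and on the column space of $G$, and let $H$ be an orthonormal basis of that space. Then $G=HJ$, where $J$ has density proportional to $\mathrm{Det}(J^*J)^{n-p}\exp(-\mathrm{Tr}\,J^*J)$.

Put $\Xi=S(\Theta H)^{-1}$ and $Y=\Xi^{-1/2}J$. By equivariance $S\propto W=Y^*Y$. The polar decomposition of $Y$ shows that $W$ has density proportional to

$$\mathrm{Det}(W)^{n-p}\int\exp\{-\mathrm{Tr}(U^*\Xi UW)\}\,dU,$$

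where $dU$ is Haar measure. Write $W=vW(A,\xi)$ as in (5). Neither the determinant nor the Jacobian involves $\xi$. Integrating out $v$, we find that the density of $\xi$ given $A$ is proportional to $P(W(A,\xi))$, where

$$P(W)=\int\{\mathrm{Tr}(U^*\Xi UW)\}^{-np}\,dU .$$

The law of $W$ is unitarily invariant, which gives the stated mixture.

By (5), as a function of $z=A^{1/2}\xi$, each trace above is a constant multiple of $\theta^2+|z-z_0|^2$ with $\theta\ge1$. The first and second derivatives of $(\theta^2+|z-z_0|^2)^{-np}$ are bounded by $C$ times the function itself. This property passes to mixtures, and (a) follows.

For (b), note that $P$ depends only on the eigenvalues, is decreasing in the positive semidefinite order, and is homogeneous. Thus $P(W)\asymp P(W')$ whenever the ordered eigenvalues of $W$ and $W'$ are comparable.

Let $Q$ be an $r\times r$ matrix such that $Q^{\pm1}$ and $A^{1/2}Q^{\pm1}A^{-1/2}$ have norms at most $C$. By (5), the form $W(A,Q\xi)$ at $(x_1,Qx')$ is comparable to the form $W(A,\xi)$ at $(x_1,x')$. By the minimax principle the eigenvalues are comparable, and so $g(Q\xi)\asymp g(\xi)$.

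This applies to $Q=\mathrm{Diag}(I_{r-1}/4,1)$. Because $a_r$ is the smallest of the $a_i$, it also applies to $Q\xi=(\xi',\,e^*\xi'+\lambda\xi_r)$ with $|e|\le4$ and $1\le|\lambda|\le4$. Every $\xi\in\mathcal R$ is carried to $(\xi',R)$ by such a map: take $e=0$ if $|\xi_r|\ge R/4$, and $\lambda=1$ otherwise. □

### 3.2 Proof of Lemma 2.2

Put $\alpha=a_r$. If $\alpha R^2\le1$, let $\chi=1$. Otherwise let $\chi$ be a fixed smooth function of $|\xi|/R$, with values in $[0,1]$, that vanishes for $|\xi|\le0.6R$ and equals one for $|\xi|\ge0.7R$. Put

$$F=\chi\zeta,\qquad \Phi(\xi)=\xi+\frac{cF}{1+c\bar u}.$$

We have $|\zeta|_A\le\bar u^{1/2}\le1$. So in the second case $|\zeta|\le R$, and for $c\le1/10$ the events $|\eta|\le R$ and $|\Phi(\xi)|\le R$ coincide in both cases.

Use the coordinates $z=A^{1/2}\xi$, with real derivatives. The first two derivatives of $\chi$ are bounded. Differentiation of $u_\beta$ and Jensen's inequality give

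$$|\nabla\bar u|+|\nabla^2\bar u|\le C\bar u,\qquad |F|+|\nabla F|+|\nabla^2F|\le C\bar u^{1/2}.$$

In particular $\bar u$ varies by a bounded factor over bounded distances, and $\Phi$ is a diffeomorphism for $c\le1/C$. For $z=\Phi^{-1}(y)$, Taylor's formula and Lemma 2.1(a) yield the following, with the right sides evaluated at $y$:

$$\begin{aligned}z&=y-cF+O(c^2\bar u),\\ \log g(z)&=\log g-c\langle\nabla\log g,F\rangle+O(c^2\bar u),\\ \log\mathrm{Det}\,\nabla\Phi(z)&=c\,\mathrm{div}F+O(c^2\bar u).\end{aligned}$$

The terms linear in $c$ are $O(c\bar u^{1/2})$. Hence the density of $\Phi(\xi)$ is

$$g_c=g-c\,\mathrm{div}(gF)+O(c^2\bar u\,g).$$

Integrate over $|\xi|\le R$. By the divergence theorem, the middle term contributes $c\int\mathcal F_\beta\,d\nu$.

It remains to confine the error to $\mathcal R$. If $\alpha R^2>1$, then $g_c=g$ and $F=0$ on $|\xi|<R/2$, so there is no error there. If $\alpha R^2\le1$, then $\bar ug$ varies by a bounded factor on each slice of the ball with $\xi'$ fixed, and $\mathcal R$ occupies at least three quarters of that slice. In both cases the error is $O(c^2\int_{\mathcal R}\bar ug\,d\xi)$. □

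### 3.3 Proof of Lemma 2.3

Put $\alpha=a_r$ and $\Lambda=R^2+b^2$. For $x'\in\mathbb C^{r-1}$ define $\kappa(x')=1+\sum_{i<r}a_i|x_i|^2$ and

$$h_-(x')=\frac{(1+\alpha b^2/\kappa)^{-1}}{\kappa+\alpha\Lambda},\qquad h_+(x')=\frac{(1+\alpha b^2/\kappa)^{1/2}}{\kappa+\alpha\Lambda}.$$

*Lower bound for the flux.* Write $\mathrm{Re}\,\xi^*(\xi+\beta)=\sum_i\mathrm{Re}\,\bar\xi_i(\xi_i+\beta_i)$, and average the $i$th term of $\mathcal F_\beta$ over the argument of $\beta_i$. By Lemma 3.1 every term is nonnegative. Keep only $i=r$ and the part $|\xi'|\le R/4$ of the sphere. Since $R^{-1}d\sigma=d\xi'\,d\arg\xi_r$, Lemmas 3.1 and 2.1(b) give

$$\mathbb E_\beta\mathcal F_\beta\gtrsim R^2\int_{|\xi'|\le R/4}g_R(\xi')\,\mathbb E_\beta h_-(\xi'+\beta')\,d\xi'.\tag{9}$$

*Upper bound for the mass.* Put $x=\xi+\beta$, so that $1/u_\beta=\kappa(x')+\alpha|x_r|^2\ge\alpha|x|^2$. If $b\le R/4$ or $b\ge2R$, then $|x|^2\gtrsim\Lambda$ on $\mathcal R$, whence $u_\beta\lesssim h_+(x')$. Otherwise $\Lambda\asymp b^2\asymp R^2$, and the inequality $\log(1+y)\le y/\sqrt{1+y}$ gives

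$$\int_{|x_r|\le3R}\frac{dx_r}{\kappa+\alpha|x_r|^2}=\frac\pi\alpha\log\Big(1+\frac{9\alpha R^2}\kappa\Big)\lesssim R^2h_+(x').$$

In either case Lemma 2.1(b) gives

$$\mathbb E_\beta\mathcal M_\beta\lesssim R^2\int_{|\xi'|\le R}g_R(\xi')\,\mathbb E_\beta h_+(\xi'+\beta')\,d\xi'.\tag{10}$$

*Comparison.* By (9), (10) and the substitution $\xi'\mapsto\xi'/4$, it suffices to show that

$$\mathbb E_\beta h_+(\xi'+\beta')\lesssim\mathbb E_\beta h_-(\xi'/4+\beta').\tag{11}$$

Note that $h_-(x'/4)\ge h_-(x')/16$. This settles the case $b=0$.

For $b>0$, the vector $\beta'$ is uniform on the ball of radius $b$ in $\mathbb C^{r-1}$. So (11) compares the integral of $h_+$ over the ball $B(\xi',b)$ with that of $h_-$ over $B(\xi'/4,b)$. On the part of $B(\xi',b)$ where $\kappa\ge\alpha b^2/4$ we have $h_+\lesssim h_-$, and the map $x'\mapsto x'/4$ gives the required bound.

Suppose that the remaining part is not empty. It lies in the ellipsoid

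$$\mathcal E=\Big\{x':\sum_{i<r}a_i|x_i|^2\le\alpha b^2/4\Big\}\subset B(0,b/2).$$

Then $|\xi'|\le3b/2$, so that $\mathcal E\subset B(\xi'/4,b)$. Also $1<\alpha b^2/4$, so that $\kappa+\alpha\Lambda\asymp\alpha\Lambda$ on $\mathcal E$.

Since $p\ge3$, the ellipsoid has real dimension at least two, and the reciprocal of a norm is integrable over it. Hence $\int_{\mathcal E}h_+\lesssim\mathrm{vol}(\mathcal E)/(\alpha\Lambda)$. On the other hand, $h_-\gtrsim1/(\alpha\Lambda)$ on $\mathcal E\setminus\frac12\mathcal E$. This proves (11). □

### 3.4 Proof of Lemma 2.5

Here $\tau_V=1/T$ with $T=1+|\beta|^2=|w_V|^2$. Let $\omega_1\ge\dots\ge\omega_p$ be the eigenvalues of $S^{-1}$, and let $t_i$ be the squared moduli of the coordinates of $s$ in its eigenbasis. Put $y_i=\omega_i/\omega_1$. Since $u_V\le v\omega_1/T$,

$$\rho_0u_VT\le\frac{\omega_1\sum\omega_it_i}{\sum\omega_i^2t_i}\le1+\sum_{i\ge2}\frac{y_i}{t_1/t_i+y_i^2}.$$

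Given the eigenvalues, $t_1/t_i$ has density $(1+x)^{-2}\le1$. So each term has second moment at most one, and $\mathcal L_V\le p^2/T$.

Next, $\mathcal G_V=\mathbb E[\rho_0^2u_\beta\,\mathrm{Re}\,\xi^*(\xi+\beta)]$. By invariance we may diagonalize $A$ and average $\beta$ over its sphere. Apply Lemma 3.1 to each coordinate, with $\kappa_i=1+\sum_{j\ne i}a_j|\xi_j+\beta_j|^2$. The resulting lower bound is nonnegative.

Choose a compact, unitarily invariant set of pairs $(A,\xi)$ that has positive probability and on which $\xi\ne0$. On this set the denominators in Lemma 3.1 are at most a constant times $T^2$. Also $\mathbb E_\beta\kappa_i\ge1+\sum_{j\ne i}a_j|\beta|^2/r$ is at least a constant times $T$, because $r\ge2$. Hence $\mathcal G_V\ge\epsilon/T$. □

### 3.5 Proof of Lemma 2.6

Put $m=p-k$, $N=n-p+1$ and $n'=n-k+1=N+m$. We use the standard partition properties of the complex Wishart distribution (Andersen et al., 1995).

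*Reduction to $k=1$.* Rotate so that $V\cap s^\perp$ is spanned by the last $k-1$ coordinate vectors. Let $S'$ be the Schur complement of the corresponding block $S_{22}$, and put $B=-S_{22}^{-1}S_{21}$. Then $S'\sim\mathcal{CW}_{m+1}(n',I)$ is independent of $(B,S_{22})$. Given $S_{22}\sim\mathcal{CW}_{k-1}(n,I)$, the columns of $B$ are independent $\mathcal{CN}(0,S_{22}^{-1})$ vectors.

The vectors $w_0$ and $w_V$ minimize $x^*Sx$ subject to $s^*x=1$, over $\mathbb C^p$ and $V$ respectively. Hence

$$w_0=(w_0',Bw_0'),\qquad w_V=(w_1,Bw_1),$$

where $w_0'$ is computed from $S'$ and $w_1=(1,-\beta)$ is fixed. Moreover $u_V$ is a function of $S'$, and $T=|w_1|^2=1/\tau_V$.

Put $\hat b=Bw_0'/|w_0'|$ and $H=1+|\hat b|^2$. Then $|w_0|^2=H|w_0'|^2$, the variable $H$ is independent of $S'$, and $1/H\sim\mathrm{Beta}(n'+1,k-1)$. Given $S'$ and $\hat b$, we have $S_{22}\sim\mathcal{CW}_{k-1}(n+1,(I+\hat b\hat b^*)^{-1})$. So for a unit vector $e\perp w_0'$, the vector $Be$ has conditional mean zero, and the conditional mean of $1+|Be|^2$ is $(n+H)/(n'+1)$.

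Split $w_1$ along $w_0'$ and its orthogonal complement, and use $\mathbb EH^{-2}/\mathbb EH^{-1}=(n'+2)/(n+2)$. With primes denoting the reduced problem, we get

$$\mathcal G_V=\mathbb E[H^{-1}]\,\mathcal G',\qquad \mathcal L_V\le\frac{n'+3}{n'+1}\,\mathbb E[H^{-1}]\,\mathcal L'.\tag{12}$$

The ratio $\mathbb E[\rho_0u_V]/\mathbb E\rho_0$ is unchanged by the reduction. For the estimator in (b) we have $w=(w',Bw')$, so its mean SINR is $\mathbb E[H^{-1}]$ times the reduced one. The same holds for $\rho_0$. We now work in the reduced problem and drop the primes, except on $n'$.

*Two identities.* The vector $\xi\in\mathbb C^m$ has density proportional to $q^{-n'-1}$. Given $\xi$, we have $vA\sim\mathcal{CW}_m(n'+1,(I+\xi\xi^*)^{-1})$, and $v\sim\mathrm{Gamma}(N)$ is independent of $(\xi,vA)$. Put

$$x=\xi+\beta,\qquad \omega=w_1^*w_0=1-\beta^*\xi,\qquad y=x^*(I+\xi\xi^*)^{-1}x=T-|\omega|^2/q .$$

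Then $u=t/(t+y)$ with $t=v/v_1$, where $v$, $v_1\sim\mathrm{Gamma}(n'+1)$ and $\xi$ are independent.

Let $a=n'+2$, and let $\mathbb E_a$ be the expectation under which $\xi$ has density proportional to $q^{-a-1}$. Up to the common factor $\mathbb E\rho_0^2$,

$$\mathcal G=\mathbb E_a[(q-\mathrm{Re}\,\omega)u],\qquad \mathcal L=T\,\mathbb E_a[u^2].$$

Let $\partial_F=\sum F_j\,\partial/\partial\xi_j$, with complex derivatives, and put $\mathcal SF=q\sum\partial F_j/\partial\xi_j-a\,\xi^*F$. Integration of the divergence of $q^{-a}F$ gives $\mathbb E_a\mathcal SF=0$ for the fields below, which grow at most linearly. We have

$$\xi^*x=q-\bar\omega,\quad \partial_x\omega=\omega-T,\quad \partial_xy=\frac{\bar\omega y}q,\quad \partial_\xi y=\frac{\bar\omega-T+y}q .$$

For a smooth real function $\psi(y)$ on $[0,T]$, and with $D=y\,d/dy$, it follows that

$$\begin{aligned}\mathcal S(\psi x)&=\bar\omega(a+D)\psi-(a-m)q\psi,\\ \mathcal S(y\psi\xi)&=-(a-m)qy\psi+ay\psi+(\bar\omega-T+y)(1+D)\psi,\\ \mathcal S(\omega\psi x/q)&=-(a-m)\omega\psi-y\psi+(T-y)(a+D)\psi .\end{aligned}$$

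Write $[\psi]=\mathbb E_a[\psi\,\mathrm{Re}\,\omega]$, and note that $a-m=N+2$. The first line, and then the sum of the other two, give

$$[(a+D)\psi]=(N+2)\,\mathbb E_a[q\psi],\tag{13}$$

$$(n'+1)\,T\,\mathbb E_a\psi=[(a+D)(y\psi)+(N+1-D)\psi].\tag{14}$$

Inverting $a+D$ in (13), and approximating by polynomials, we obtain for continuous $\psi$

$$[\psi]=(N+2)\,\mathbb E_a\Big[q\int_0^1\psi(\theta y)\,\theta^{a-1}d\theta\Big].\tag{15}$$

In particular $[\psi]\ge0$ when $\psi\ge0$.

*Proof of (a).* Apply (13) and (14) for fixed $t$, using $Du=-u(1-u)$ and $yu=t(1-u)$. With the expectation over $t$ included in the brackets,

$$\mathcal G=\frac{[(m-1)u+u^2]}{N+2},\qquad \mathcal L=\frac{[\,tu(1-u)(n'+1+2u)+(N+1)u^2+2u^2(1-u)\,]}{n'+1}.\tag{16}$$

The density of $t$ is proportional to $t^{N-1}(1+t)^{-N-n'-1}$. Integrating the $t$-derivative of $t^N(1+t)^{-N-n'}u(1-u)$ gives, for fixed $y$,

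$$\mathbb E_t\{tu(1-u)(n'-1+2u)\}=\mathbb E_t\{u(1-u)(N+1-2u)\}.$$

Also $n'+1+2u\le\frac{n'+1}{n'-1}(n'-1+2u)$. So the $t$-average of the function in the second bracket of (16) is at most $\frac{n'+1}{n'-1}(N+1)\,\mathbb E_tu$. By the positivity in (15),

$$\mathcal L\le\frac{N+1}{n'-1}\,[u],\qquad \mathcal G\ge\frac{m-1}{N+2}\,[u].$$

Together with (12), this is the first inequality in (a).

For the second, observe that $\mathbb E[\rho_0u]/\mathbb E\rho_0=\mathbb E_{a-1}u$. The conditional mean of $|\omega|^2$ given $q$ is at least one, so $\mathbb E_{a-1}y\le T-(N+2)/(n'+2)$. Size-biasing $v$ in $u=v/(v+v_1y)$ and applying Jensen's inequality, we get

$$\mathbb E_{a-1}u\ge\frac N{N+1+(n'+1)\mathbb E_{a-1}y}\ge\frac N{(n'+1)T}.$$

*Proof of (b).* With $w=w_0+cuw_1$ we have the identity

$$\rho-\rho_0=\rho_0^2\{2cu(q-\mathrm{Re}\,\omega)-c^2u^2T\}+\mathcal E_0,\qquad \mathcal E_0=\frac{(s^*w-\rho_0|w|^2)^2}{|w|^2}.$$

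The vector $s-\rho_0w_0$ is orthogonal to $w_0$ and has norm at most one, which gives $\mathcal E_0\le4c^2u^2T$. Furthermore, $Tu$ is the ratio of $v$ to a $\mathrm{Gamma}(n')$ variable, and $n'\ge3$. By Hölder's inequality $(Tu)^2$ is uniformly integrable in $T$. This justifies the limits below.

Let $\beta\to\infty$ along the first axis, and put $X=1-|\xi_1|^2/q$. Then

$$Tu\to t/X,\qquad T\mathcal E_0\to4c^2\rho_0^3(t/X)^2(\mathrm{Re}\,\xi_1)^2 .$$

Under $\mathbb E_a$, the variable $X\sim\mathrm{Beta}(a,1)$ is independent of $qX$, and $\mathbb E_a[qX]=(n'+1)/(N+2)$. Also $\mathbb Et^2/\mathbb Et=(N+1)/(n'-1)$. Put $K=\mathbb Et\;\mathbb E_aX^{-2}$. Using (15) and (16) for $\mathcal G$, and again omitting the factor $\mathbb E\rho_0^2$, we find

$$T\mathcal G\to\frac{m-1}{N+2}K,\qquad T\mathcal L\to\frac{N+1}{n'-1}K,\qquad T\,\mathbb E\mathcal E_0\to\frac{2c^2}{n'+1}\cdot\frac{N+1}{n'-1}K .$$

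Thus $T\,\mathbb E(\rho-\rho_0)$ tends to a positive multiple of

$$\frac{2c(m-1)}{N+2}-\frac{c^2(N+1)}{n'+1},$$

which is negative for $c>c_k^*$. □

### 3.6 Proof of Lemma 2.7

Take $s=(1,0)$, and consider only the matrices $\Sigma$ with $x^*\Sigma x=|x_1|^2+|x_2-\beta x_1|^2$, $\beta\in\mathbb C$. The filter $(1,\eta)$ then has SINR $h(\eta-\beta)$, where $h(\xi)=1/(1+|\xi|^2)$.

The pair $(s_{22},v)$ has a law free of $\beta$, and $s_{22}\sim\mathrm{Gamma}(n)$. Given this pair, the usual filter has $\eta=x=\beta+\xi$ with $\xi\sim\mathcal{CN}(0,1/s_{22})$. Write the competing filter as $\eta=x+\delta(x,s_{22},v)$, allowing $\delta=\infty$.

Fix $(x,s_{22},v)$, and put

$$\Delta(\xi)=h(\xi+\delta)-h(\xi),\qquad \alpha=\min(s_{22},1),\qquad \epsilon=\min(|\delta|,1).$$

From $h(\xi)=\int_0^\infty e^{-t-t|\xi|^2}dt$ we get

$$\Lambda=-\mathbb E_\xi\Delta=\int_0^\infty\frac{s_{22}\,e^{-t}}{s_{22}+t}\Big\{1-\exp\Big(-\frac{s_{22}\,t\,|\delta|^2}{s_{22}+t}\Big)\Big\}dt\gtrsim\alpha^2\epsilon^2 .$$

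We also have $|\Delta|\le\epsilon$ and $\int\Delta^2d\xi\lesssim\epsilon^2$, so that $\mathbb E_\xi\Delta^2\lesssim\alpha\epsilon^2\lesssim\Lambda/\alpha$.

Let $\phi$ be real and square integrable, and put $\bar\phi=\mathbb E_\xi\phi(x-\xi)$. Expanding $\phi$ about $\bar\phi$ and using the Cauchy–Schwarz inequality,

$$\mathbb E_\xi[\Delta\,\phi(x-\xi)^2]\le-\tfrac12\Lambda\bar\phi^2+C\alpha^{-1}\mathrm{Var}_\xi\,\phi(x-\xi).$$

Multiply the hypothesis by $\phi(\beta)^2$ and integrate over $\beta$. By Plancherel's theorem,

$$\mathbb E\int\Lambda\bar\phi^2\,dx\lesssim\int_{\mathbb R^2}|\hat\phi(\theta)|^2\,\Psi(\theta)\,d\theta,\qquad \Psi(\theta)=\mathbb E\big[\alpha^{-1}\min(1,|\theta|^2/s_{22})\big].\tag{17}$$

Since $n\ge2$, we have $\Psi(\theta)\lesssim|\theta|^2\log(1/|\theta|)$ for $|\theta|\le1/2$. Hence $K_j=\int_{1/j<|\theta|<1/2}d\theta/\Psi$ tends to infinity.

Let $\phi_j$ be the characteristic function of the probability density $1/(K_j\Psi)$ on this annulus. Then $\phi_j$ is real, $|\phi_j|\le1$, and $\phi_j\to1$ pointwise, while the right side of (17) is $O(1/K_j)$. Fatou's lemma gives $\Lambda=0$, and hence $\delta=0$, almost everywhere. □
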